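# RANDOMIZED BAYESIAN QUADRATURE WITH HILBERT SPACE GAUSSIAN PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian quadrature (BQ) with a Hilbert space Gaussian process (HSGP) replaces a Matérn kernel of Sobolev order $\tau$ by $m$ Laplacian features. With $n\ge m$ evaluations of an integrand in $H^s$, $d/2<s\le\tau$, existing bounds give a squared error of order $m^{-2s/d}+\sigma_\epsilon^2/n$. We keep the estimator and draw its design by regularized volume sampling. The noiseless part of the mean-squared error is then bounded by a product of two approximation errors, one for the integrand and one for a density ratio. For densities bounded above and below, this yields the rate $n^{-1}m^{-2s/d}+\sigma_\epsilon^2/n$ for every $1\le m\le n$, with a matching lower bound and no logarithmic factor. At $m\asymp n$ the rate is minimax among all randomized methods. The prior need only satisfy a spectral tail condition. Matérn weights cover $0\le s\le\tau$, and one explicit alternative covers all $s\ge0$ at once. The expected worst-case error over the Sobolev ball also improves, by a factor $m/n$.

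## 1 INTRODUCTION

Many statistical computations reduce to an integral $I(f)=\int_\Omega f\,\mathrm dP$ over $\Omega\subset\mathbb R^d$, where each value of $f$ is costly and may be noisy. BQ estimates $I(f)$ by its posterior mean under a Gaussian process prior (O'Hagan, 1991). With the HSGP prior of Solin & Särkkä (2020), this requires $m$ feature integrals and $O(nm^2+m^3)$ operations.

The starting point of this paper is Theorem 1 of Anonymous (2027), a parameter-explicit error bound for HSGP-BQ on quasi-uniform designs. After tuning, it gives the squared error $n^{-2\min\{s,\tau\}/d}+\sigma_\epsilon^2/n$, whose first term is the full-kernel rate of Kanagawa et al. (2020). Zhu & Li (2026) treat other eigenbases and independent designs, and reach $n^{-2s/d}$ up to logarithms with Gaussian weights. Worst-case analyses of full-kernel quadrature at random nodes give the order $n^{-2\tau/d}$, in some cases up to logarithms (Belhadji et al., 2020; Bandoni et al., 2026).

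For a fixed integrand, randomized methods can be more accurate. Their optimal mean-squared error is $n^{-1-2s/d}+\sigma_\epsilon^2/n$ (Bakhvalov, 1959; Novak, 1988; Plaskota, 1996). The standard construction fits $f$ on part of the data and integrates the residual by Monte Carlo on the rest (Oates et al., 2017; Cai et al., 2023). Its output is not the BQ posterior mean.

Another line of work weights the nodes by a determinant. This removes the bias of interpolatory quadrature (Ermakov & Zolotukhin, 1960) and of least squares (Dereziński et al., 2022), and it has regularized versions (Dereziński & Warmuth, 2018; Dereziński et al., 2020). Near-best least-squares bounds for such designs use $n\gtrsim m\log m$ reweighted points (Dereziński et al., 2022; Nouy & Michel, 2023). Determinantal rules of a different form attain the randomized rate for $s\le1$ (Gupta et al., 2026).

These results leave open whether the finite-feature posterior mean itself can attain the randomized rate, and how its error then depends on $m$. We answer both questions.

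- **A product error bound.** For every density in $L^2(\Omega)$, Theorem 1 multiplies the deterministic term of Anonymous (2027) by a factor $\Gamma_n$ that tends to zero under the usual tuning. For densities bounded above and below, with no smoothness assumed, a suitable design gives $\Gamma_n\lesssim1/n$.
- **Sharp rates for every feature budget.** For these densities the risk has exact order $n^{-1}\min\{m,n\}^{-2s/d}+\sigma_\epsilon^2/n$. Theorem 2 gives an improvement in the conditional worst-case criterion of Anonymous (2027) as well.
- **One rule for all smoothness levels.** With explicit spectral weights that do not involve $s$, a single rule with $m\asymp n$ is minimax on every $H^s$, $s\ge0$.

The proof has two main steps. We first express the BQ error as a conditional average over a hidden split of the design into training and Monte Carlo points. We then bound the error of the training fit by filling the holes of the design with extra points. The first step builds on determinantal averaging (Dereziński & Mahoney, 2019). The second uses norming sets (Wendland, 2005) and follows Krieg & Sonnleitner (2024) in accounting for holes of all sizes instead of only the largest.

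## 2 RANDOMIZED BAYESIAN QUADRATURE WITH HSGP

### 2.1 Finite-feature Bayesian quadrature

The data are $Y_i=f(x_i)+\epsilon_i$ at a design $X=(x_1,\dots,x_n)$ in $\Omega\subset(-L,L)^d$. For $j\in\mathbb N^d=\{1,2,\dots\}^d$, put $|j|=\max_rj_r$ and
$$\phi_j(x)=L^{-d/2}\prod_{r=1}^d\sin\frac{\pi j_r(x_r+L)}{2L}.$$
We retain the $m=b^d$ features with $|j|\le b$, collect them in a vector $\boldsymbol\phi$, and call their span $\mathcal G_m$. Let $\Phi=[\phi_j(x_i)]\in\mathbb R^{n\times m}$ and $\mu=\int\boldsymbol\phi\,\mathrm dP$. Given positive spectral weights $W=\operatorname{diag}(W_j)$ and a regularization $\lambda>0$, the HSGP-BQ estimator is
$$\widehat I_m(f)=\beta^\top Y,\qquad\beta=\Phi(\lambda W^{-1}+\Phi^\top\Phi)^{-1}\mu.\tag{1}$$
The Matérn weights with smoothness $\nu>0$ and lengthscale $\ell$ are
$$W_j=\frac{2^d\pi^{d/2}\Gamma(\tau)}{\Gamma(\nu)}\Big(\frac{2\nu}{\ell^2}\Big)^{\nu}\Big(\frac{2\nu}{\ell^2}+\Big\|\frac{\pi j}{2L}\Big\|_2^2\Big)^{-\tau},\qquad\tau=\nu+\frac d2.\tag{2}$$
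With these weights, (1) is exactly the estimator of Anonymous (2027).

### 2.2 Volume-sampled designs

Fix a positive probability density $\rho$ on $\Omega$. We use the same letter for its measure and write $\|\cdot\|_\rho$ for the norm of $L^2(\rho)$. The design has the law
$$\mathbb P(\mathrm dX)\ \propto\ \det(\lambda W^{-1}+\Phi^\top\Phi)\prod_{i=1}^n\rho(\mathrm dx_i),\tag{3}$$
which does not involve the responses. Set $\varphi=\lambda^{-1/2}W^{1/2}\boldsymbol\phi$ and $\Sigma=\int\varphi\varphi^\top\mathrm d\rho$.

**Algorithm 1** Volume-sampled HSGP-BQ

1. Compute orthonormal eigenvectors $u_j$ and eigenvalues $t_j$ of $\Sigma$. Put $\chi_j=t_j^{-1/2}u_j^\top\varphi$.
2. Draw $J\subset\{1,\dots,m\}$ with $|J|\le n$, with probability proportional to $\frac{n!}{(n-|J|)!}\prod_{j\in J}t_j$.
3. Draw $|J|$ points from the projection determinantal process with kernel $\sum_{j\in J}\chi_j(x)\chi_j(x')$ and base measure $\rho$.
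4. Add $n-|J|$ independent points from $\rho$ and shuffle the list. Evaluate the integrand and return (1).

Steps 2 and 3 have standard exact implementations (Kulesza & Taskar, 2012; Hough et al., 2006).

**Proposition 1 (Exact sampling)** *The design produced by Algorithm 1 has law (3).*

This adapts a decomposition of Dereziński et al. (2022). Appendix A gives the proof.

## 3 ERROR ANALYSIS

The parameters $m,\lambda,\ell$ and $W$ may change with $n$. Constants in $\lesssim$ and $\asymp$ may depend on $\Omega,L,P,\rho$, the smoothness indices, and the constants named in the hypotheses. They do not depend on $n,m,\lambda,f$ or $\sigma_\epsilon$, nor on $\ell$ unless $\ell$ is declared fixed.

**Assumption 1** *The set $\Omega\subset(-B,B)^d$ is a Lipschitz domain with the interior cone property, $L\ge B+1$ is fixed, and $P$ has a density $p\in L^2(\Omega)$.*

**Assumption 2** *The $\epsilon_i$ are centered, have variance at most $\sigma_\epsilon^2$, and are independent of each other and of $X$.*

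**Assumption 3** *The design has law (3), where $c_\rho\le\rho\le1/c_\rho$ on $\Omega$ for some $c_\rho>0$.*

**Assumption 4** *There is a constant $C_W\ge1$ such that, for every $R\ge1$,*
$$\lambda^{-1}\sum_{n^{1/d}/R<|j|\le b}W_j\le C_W\exp(R^{1/32}).\tag{4}$$

Condition (4) limits the prior variance, relative to the nugget, at wavelengths shorter than $R$ sample spacings. The exponent $1/32$ is chosen for convenience.

### 3.1 Convergence rate of HSGP-Bayesian quadrature under volume sampling

We consider two risks:
$$\mathcal R_n^{\rm ran}=\sup_{\|f\|_{H^s(\Omega)}\le1}\mathbb E\big(I(f)-\widehat I_m(f)\big)^2,\qquad\mathcal R_n=\sup_{\|f\|_{H^s(\Omega)}\le1}\mathbb E\big[(I(f)-\widehat I_m(f))^2\mid X\big].$$
The second, defined for $s>d/2$, is the risk of Anonymous (2027). The two coincide for deterministic designs.

Put $w=p/\rho$. For $g=\sum_j\theta_j\phi_j\in\mathcal G_m$, let $\|g\|_*^2=\lambda\sum_j\theta_j^2/W_j$. Define
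$$\mathcal A_n(f)=\inf_{g\in\mathcal G_m}\Big\{\|f-g\|_\rho^2+\frac{\|g\|_*^2}n\Big\},\qquad\Gamma_n=\inf_{u\in\mathcal G_m}\Big\{\|w-u\|_\rho^2+\frac{\|u\|_*^2+\|u\|_{L^\infty(\Omega)}^2}n\Big\}.$$

**Theorem 1 (Product bound for HSGP-BQ)** *Under Assumptions 1–4, for all $n,b\ge1$ and $f\in L^2(\Omega)$,*
$$\mathbb E\big(I(f)-\widehat I_m(f)\big)^2\le C\,\Gamma_n\,\mathcal A_n(f)+\frac{\sigma_\epsilon^2\,\|w\|_\rho^2}{\max\{n+1-m,\ n/(14C_W)\}},\tag{5}$$
*where $C$ depends only on $\Omega$, $c_\rho$ and $C_W$.*

*For the Matérn weights (2), put $\delta=(\lambda\ell^{2\nu}/n)^{1/(2\tau)}$. If $\delta\ge c_0n^{-1/d}$ for a fixed $c_0>0$, then Assumption 4 holds and, for every $s\ge0$,*
$$\mathcal R_n^{\rm ran}\lesssim\Gamma_n\Big\{b^{-2s}+\delta^{2\min\{s,\tau\}}+(\delta/\ell)^{2\tau}\Big\}+\frac{\sigma_\epsilon^2}n.\tag{6}$$

The proof is in Appendix B.

To compare with Theorem 1 of Anonymous (2027), put $\bar\delta=\max\{\delta,n^{-1/d}\}$. The deterministic term there is at least a constant times
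$$b^{-2s}+\bar\delta^{2\tau}(1+\ell^{-2\tau})\,b^{2(\tau-s)_+}.$$
Considering $b\le1/\bar\delta$ and $b>1/\bar\delta$ separately shows that this dominates the braces in (6), evaluated at $\bar\delta$. So the restriction on $\delta$ gives up nothing relative to that theorem, and $\Gamma_n$ is an additional gain.

We say that $(W,\lambda)$ has *order $t$* if Assumption 4 holds and
$$\frac\lambda{nW_j}\lesssim\big(|j|\,n^{-1/d}\big)^{2t}\qquad\text{for }|j|\le\min\{b,n^{1/d}\}.\tag{7}$$
Appendix C verifies three examples. Rule (P1) is the regularization schedule of Anonymous (2027).

| Rule | Weights | $\lambda$ | Budget | Order |
|---|---|---|---|---|
| (P1) | Matérn, $\ell$ fixed | $\asymp n^{-2\nu/d}$ | any $m$ | $\tau$ |
| (P2) | Matérn, $\ell$ fixed | $\exp(-\log^2n)$ | $m\le n/(\log n)^{64d}$, $n\ge3$ | every $t$ |
| (P3) | $W_j=\exp\big(\log^2(n^{1/d}/\lvert j\rvert)\big)$ | $n$ | $m\le n$ | every $t$ |

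**Corollary 1 (Rates for every feature budget)** *Let Assumptions 1–3 hold, let $(W,\lambda)$ have order $t>d/2$, and put $\bar m=\min\{m,n\}$. For $0\le s\le t$,*
$$\mathcal R_n^{\rm ran}\lesssim\Gamma_n\,\bar m^{-2s/d}+\sigma_\epsilon^2/n.$$
*The factor $\Gamma_n$ satisfies the following bounds.*

*(a) For every $p\in L^2(\Omega)$, $\Gamma_n\le\|w\|_\rho^2$, and $\Gamma_n\to0$ as $\bar m\to\infty$.*

*(b) If $w\in H^r(\Omega)$ with $r\ge0$ and $r\ne d/2$, then $\Gamma_n\lesssim\bar m^{-2r/d}+n^{-1}$.*

*(c) If $p$ is bounded above and away from zero and $\rho\propto p/\phi_{(1,\dots,1)}$, then $\Gamma_n\lesssim n^{-1}$ for every $m\ge1$. Hence*
$$\mathcal R_n^{\rm ran}\lesssim n^{-1}\bar m^{-2s/d}+\sigma_\epsilon^2/n.\tag{8}$$

The proof is in Appendix C.

With $m\asymp n$, (8) becomes $n^{-1-2s/d}+\sigma_\epsilon^2/n$. This holds for $s\le\tau$ under (P1) and for all $s\ge0$ under (P3). Neither rule uses $s$. By part (b), a uniform $\rho$ gives the same rate for every $p\in H^r$ with $r>d/2$, including densities that vanish on part of $\Omega$.

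For $d/2<s\le\tau$, the earlier noiseless rate $n^{-2s/d}$ is reached in (8) with $m\asymp n^{1-d/(2s)}$ features instead of $m\asymp n$.

For $p$ as in (c), one may also take $\rho=p$. Then $w=1$, so (b) gives (8) whenever $m\ge n^\varepsilon$ for a fixed $\varepsilon>0$. If also $m=o(n)$, the noise term in (5) is $(1+o(1))\sigma_\epsilon^2/n$, the variance of a plain sample mean.

### 3.2 From fixed integrands to the worst case

The gain also appears when the integrand is chosen after the design.

**Theorem 2 (Conditional worst-case error)** *In the setting of Corollary 1, suppose that $\Gamma_n\lesssim1/n$. For $d/2<s<t+d/2$,*
$$\mathbb E\,\mathcal R_n\lesssim\frac{\bar m}n\,\bar m^{-2s/d}+\frac{\sigma_\epsilon^2}n.$$

The proof is in Appendix D. By Markov's inequality, most realized designs satisfy this bound with a larger constant. The truncation term of Anonymous (2027) is thus multiplied by $\bar m/n$. Under their schedule (P1), the rate $n^{-2s/d}$ also extends from $s\le\tau$ to $s<\tau+d/2$.

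Their necessary feature budgets concern a deterministic rule that sees $P$ only through $\mu$, so they do not apply to (3). Zhu & Li (2026, Proposition 4) already observed that special designs avoid such budgets for the uniform measure on a box with a constant kernel. For volume sampling, the dependence on $m$ in (8) is exact.

**Proposition 2 (Matching lower bounds)** *In the setting of Corollary 1(c), let the noise be $\mathcal N(0,\sigma_\epsilon^2)$ with $0\le\sigma_\epsilon^2\le n$. For all sufficiently large $n$, uniformly in $m$,*
$$\mathcal R_n^{\rm ran}\asymp n^{-1}\bar m^{-2s/d}+\sigma_\epsilon^2/n.$$
*Every method that uses $n$ evaluations, including adaptive and randomized ones, has risk $\gtrsim n^{-1-2s/d}+\sigma_\epsilon^2/n$.*

The last statement is classical. Appendix E proves both.

## 4 DISCUSSION

For densities bounded above and below, changing only the design divides the noiseless mean-squared error bound for HSGP-BQ by $n$. All observations enter one posterior mean, and no Monte Carlo correction is computed. At $m\asymp n$ randomization is essential, because no deterministic method beats $n^{-2s/d}$ (Novak, 1988).

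The result has four limits. The design is built for a given $n$ and is not nested. It requires samples from $\rho$ and the matrix $\Sigma$, which is determined by $O(m)$ cosine moments of $\rho$. For a density that is merely square integrable, we prove only an $o(1)$ gain, and only in $\mathcal R_n^{\rm ran}$. Finally, the constants from the proof are very large, and we report no experiments. Nested designs and the full gain for arbitrary measures remain open.

## A PROOF OF PROPOSITION 1

The features are linearly independent on the open set $\Omega$. Hence $t_j>0$, and the $\chi_j$ are orthonormal in $L^2(\rho)$. Expanding in principal minors and applying Cauchy–Binet shows that the determinant in (3) is proportional to
$$\det\Big(I_m+\sum_i\varphi(x_i)\varphi(x_i)^\top\Big)=\sum_J\prod_{j\in J}t_j\sum_{|S|=|J|}\big(\det[\chi_j(x_i)]_{i\in S,j\in J}\big)^2.$$
Each squared determinant, divided by $|J|!$, is the joint density of the projection process in step 3. There are $\binom n{|J|}$ index sets $S$. This is the mixture sampled by Algorithm 1. ∎

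## B PROOF OF THEOREM 1

Fix $n,W,\lambda$ and a Borel representative of $f$. The feature map $\varphi$ stays fixed when we consider lists of more than $n$ points.

### B.1 Error decomposition

For a weighted list $\Xi=((x_i,a_i))_i$ with $a_i\ge0$, write $\varphi_i=\varphi(x_i)$ and
$$A_\Xi=I_m+\sum_ia_i\varphi_i\varphi_i^\top,\qquad D_\Xi=\det A_\Xi,\qquad v_\Xi(x,z)=\varphi(x)^\top A_\Xi^{-1}\varphi(z).$$
Put $v_\Xi(x)=v_\Xi(x,x)$. Let $\hat f_\Xi$ minimize $\sum_ia_i(f(x_i)-g(x_i))^2+\|g\|_*^2$ over $\mathcal G_m$. Denote the minimum by $\mathcal E_\Xi$, and put $e_\Xi=f-\hat f_\Xi$. A design $X$ is a list with unit weights.

Since $\|\varphi^\top\vartheta\|_*=\|\vartheta\|_2$, the noiseless estimator equals $I(\hat f_X)$. Therefore
$$\mathbb E\big(I(f)-\widehat I_m(f)\big)^2\le\mathbb E\Big(\int we_X\,\mathrm d\rho\Big)^2+\sigma_\epsilon^2\,\mathbb E\|\beta\|_2^2.\tag{9}$$

The normal equations read
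$$\sum_ia_iu(x_i)e_\Xi(x_i)=\langle u,\hat f_\Xi\rangle_*\qquad(u\in\mathcal G_m).\tag{10}$$
If $\Xi'$ is $\Xi$ with $(z,a)$ appended, the Sherman–Morrison formula gives
$$D_{\Xi'}=(1+av_\Xi(z))D_\Xi,\qquad\hat f_{\Xi'}=\hat f_\Xi+\frac{a\,e_\Xi(z)\,v_\Xi(\cdot,z)}{1+av_\Xi(z)},\qquad\mathcal E_{\Xi'}=\mathcal E_\Xi+\frac{a\,e_\Xi(z)^2}{1+av_\Xi(z)}.\tag{11}$$
With $\operatorname{adj}A=(\det A)A^{-1}$, it also gives
$$e_\Xi(z)=(1+av_\Xi(z))\,e_{\Xi'}(z),\qquad\operatorname{adj}(A_{\Xi'})\varphi(z)=\operatorname{adj}(A_\Xi)\varphi(z).\tag{12}$$
Appending points increases $D$ and decreases $v(x)$.

For a design of size $n'$, let $K=[\varphi_i^\top\varphi_{i'}]$ and $Q=(I_{n'}+K)^{-1}$. Then $D_X=\det(I_{n'}+K)$. Using subscripts $-i$ and $-ii'$ for deleted points, Jacobi's identity for complementary minors gives
$$D_{-i}=D_XQ_{ii},\qquad D_{-ii'}=D_X(Q_{ii}Q_{i'i'}-Q_{ii'}^2).\tag{13}$$

### B.2 Preliminary bounds

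Under $\mathbb E_0$, the points $x_i\sim\rho$ and the weights $a_i\sim\operatorname{Unif}\{0,2\}$ are all independent. Let $X_{n'}$ and $\Xi_{n'}$ be the first $n'$ points, without and with these weights. Put $Z_{n'}=\mathbb E_0D_{X_{n'}}$ and $\kappa=14C_W$. The law (3) has density $D_X/Z_n$ with respect to $\rho^{\otimes n}$.

**Lemma 1** *For every $n'\ge n$, the following hold.*

*(i) Every design of size $n'$ has $\operatorname{tr}Q\ge\max\{n'-m,\ n'/\kappa\}$. Moreover, $Z_{n'+1}\le\kappa Z_{n'}$.*

*(ii) $\mathbb E_0[D_{X_{n'}}\mathcal E_{X_{n'}}]\le2n'Z_{n'}\mathcal A_n(f)$.*

*(iii) $\mathbb E\|\beta\|_2^2\le\|w\|_\rho^2/\max\{n+1-m,\ n/\kappa\}$.*

We now enlarge the probability space. Under $\mathbb E$, let $\Xi=\Xi_n$ have density $D_\Xi/Z_n$ relative to its law under $\mathbb E_0$. Let $X$ be its list of locations and $N=\#\{i:a_i=0\}$.

**Lemma 2 (Hidden split)** *This defines a probability law with the following properties.*

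*(i) $X$ has law (3), and $\mathbb E[\hat f_\Xi\mid X]=\hat f_X$.*

*(ii) Given all weights and the locations of weight 2, the locations of weight 0 are independent with law $\rho$.*

*(iii) $\bar N:=\mathbb E[N\mid X]\ge n/(2\kappa)$ and $\operatorname{Var}(N\mid X)\le n$.*

*In addition, for $n'\ge n$,*
$$\mathbb E_0[D_{\Xi_{n'}}\mathcal E_{\Xi_{n'}}]\le2n'\kappa^{n'-n}Z_n\,\mathcal A_n(f).\tag{14}$$

**Lemma 3 (Error of the training fit)** *We have $\mathbb E\|e_\Xi\|_\rho^2\le C\mathcal A_n(f)$, where $C$ depends only on $\Omega$, $c_\rho$ and $C_W$.*

### B.3 Proof of Theorem 1 from the lemmas

Fix $u\in\mathcal G_m$, and put
$$H=\int ue_\Xi\,\mathrm d\rho,\qquad F=\sum_{i:a_i=0}\big(u(x_i)e_\Xi(x_i)-H\big).$$
Since $\mathbf 1\{a_i=0\}=1-a_i/2$, equation (10) gives
$$F+NH=\sum_iu(x_i)e_\Xi(x_i)-\tfrac12\langle u,\hat f_\Xi\rangle_*.$$
Take expectations given $X$. By Lemma 2(i), and (10) for unit weights, the right side becomes $\frac12\langle u,\hat f_X\rangle_*$. Also $\mathbb E[H\mid X]=\int ue_X\,\mathrm d\rho$. We obtain the identity
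$$\bar N\int ue_X\,\mathrm d\rho=\tfrac12\langle u,\hat f_X\rangle_*-\mathbb E[F\mid X]-\mathbb E[(N-\bar N)H\mid X].\tag{15}$$

We bound the second moment of each term on the right.

- Since $\|\hat f_X\|_*^2\le\mathcal E_X$, Lemma 1(ii) gives $\mathbb E\langle u,\hat f_X\rangle_*^2\le2n\|u\|_*^2\mathcal A_n(f)$.
- By Lemma 2(ii), $F$ is conditionally a sum of at most $n$ independent centered terms. Thus $\mathbb EF^2\le n\|u\|_\infty^2\,\mathbb E\|e_\Xi\|_\rho^2$.
- By conditional Cauchy–Schwarz and Lemma 2(iii), the last term has second moment at most $n\mathbb EH^2\le n\|u\|_\infty^2\,\mathbb E\|e_\Xi\|_\rho^2$.

Dividing (15) by $\bar N\ge n/(2\kappa)$ and using Lemma 3, we get
$$\mathbb E\Big(\int ue_X\,\mathrm d\rho\Big)^2\le C\,\frac{\|u\|_*^2+\|u\|_\infty^2}n\,\mathcal A_n(f).$$
Jensen's inequality and Lemma 2(i) give $\mathbb E\|e_X\|_\rho^2\le\mathbb E\|e_\Xi\|_\rho^2$. Hence
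$$\mathbb E\Big(\int(w-u)e_X\,\mathrm d\rho\Big)^2\le C\|w-u\|_\rho^2\,\mathcal A_n(f).$$
Combine these two bounds and minimize over $u$. Together with (9) and Lemma 1(iii), this proves (5).

For the Matérn weights, $W_j^{-1}\asymp\ell^{-d}+\ell^{2\nu}|j|^{2\tau}$ uniformly in $\ell$. Equivalently,
$$\frac\lambda{nW_j}\asymp(\delta/\ell)^{2\tau}+(\delta|j|)^{2\tau}.\tag{16}$$
We have $\sum_{|j|>T}|j|^{-2\tau}\lesssim T^{-2\nu}$ for all $T>0$. So the left side of (4) is $\lesssim(\delta n^{1/d})^{-2\tau}R^{2\nu}\lesssim R^{2\nu}$, and Assumption 4 holds.

For $s\ge0$, Sobolev extension, a smooth cutoff and odd reflection represent any $f\in H^s(\Omega)$ as
$$f=\sum_{j\in\mathbb N^d}f_j\phi_j\ \text{ on }\Omega,\qquad\sum_j|j|^{2s}f_j^2\lesssim\|f\|_{H^s(\Omega)}^2.\tag{17}$$
This is standard; see also Lemmas 4 and 5 of Anonymous (2027). The $\phi_j$ are orthonormal on $(-L,L)^d$ and $\rho$ is bounded. Truncation to $|j|\le T$ therefore has squared $L^2(\rho)$ error $\lesssim T^{-2s}\|f\|_{H^s}^2$.

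If $\delta\le1$, take $T=\min\{b,1/\delta\}$. The retained indices satisfy $(\delta|j|)^{2\tau}\le(\delta|j|)^{2\min\{s,\tau\}}$. By (16), $\mathcal A_n(f)$ is at most a constant times $\|f\|_{H^s}^2$ times the braces in (6). If $\delta>1$, the choice $g=0$ gives the same bound. This proves (6). ∎

### B.4 Proof of Lemma 1

**(i)** Since $K$ has rank at most $m$, $\operatorname{tr}Q\ge n'-m$.

Write $K=K_1+K_2$, where $K_1$ collects the features with $|j|\le n^{1/d}/2$. Its rank is at most $n/2$. Condition (4) at $R=2$, with $|\phi_j|\le1$, gives $\operatorname{tr}K_2\le3C_Wn'$. Let $y_1,\dots,y_q$ be an orthonormal basis of $\ker K_1$, so $q\ge n'/2$. Cauchy–Schwarz, applied twice, yields
$$\operatorname{tr}Q\ge\sum_{i=1}^q\frac1{1+y_i^\top K_2y_i}\ge\frac{q^2}{q+\operatorname{tr}K_2}\ge\frac{n'}{2+12C_W}\ge\frac{n'}\kappa.$$
Summing (13) over a design of size $n'+1$ gives
$$(n'+1)Z_{n'}=\mathbb E_0[D_{X_{n'+1}}\operatorname{tr}Q]\ge Z_{n'+1}\max\{n'+1-m,\ (n'+1)/\kappa\}.\tag{18}$$
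In particular, $Z_{n'+1}\le\kappa Z_{n'}$.

**(ii)** For a function $r$, let $\mathbf r$ be its vector of values on the design. The minimal ridge objective with data $\mathbf r$ is $\mathbf r^\top Q\mathbf r$. For $g\in\mathcal G_m$ and $r=f-g$, it follows that
$$\mathcal E_X\le2\mathbf r^\top Q\mathbf r+2\|g\|_*^2.$$
For $i\ne i'$, two applications of (12) give
$$D_XQ_{ii'}=-\varphi_i^\top\operatorname{adj}(A_X)\varphi_{i'}=-\varphi_i^\top\operatorname{adj}(A_{-ii'})\varphi_{i'}.$$
With $c=\int r\varphi\,\mathrm d\rho$, each off-diagonal term of $\mathbb E_0[D_X\mathbf r^\top Q\mathbf r]$ therefore equals $-c^\top\mathbb E_0[\operatorname{adj}A_{-ii'}]c\le0$. By (13), each diagonal term equals $Z_{n'-1}\|r\|_\rho^2\le Z_{n'}\|r\|_\rho^2$. Thus
$$\mathbb E_0[D_X\mathcal E_X]\le2Z_{n'}\big(n'\|f-g\|_\rho^2+\|g\|_*^2\big).$$
Use $n'\ge n$ and minimize over $g$.

**(iii)** Let $\bar\mu=\int w\varphi\,\mathrm d\rho$ and $M=\mathbb EA_X^{-1}$. Since $\beta_i=\varphi_i^\top A_X^{-1}\bar\mu$, we have $\mathbb E\|\beta\|_2^2\le\bar\mu^\top M\bar\mu$.

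Write $A'=A_{X_{n+1}}$. By (12) and exchangeability,
$$(n+1)Z_nM\Sigma=\mathbb E_0\Big[\operatorname{adj}(A')\sum_{i\le n+1}\varphi_i\varphi_i^\top\Big]=Z_{n+1}I_m-\mathbb E_0\operatorname{adj}A'.$$
So the eigenvalues of $M\Sigma$, which are those of $M^{1/2}\Sigma M^{1/2}$, are at most $Z_{n+1}/((n+1)Z_n)$. Cauchy–Schwarz gives $\bar\mu\bar\mu^\top\preceq\|w\|_\rho^2\Sigma$. Hence
$$\bar\mu^\top M\bar\mu\le\|w\|_\rho^2\,\frac{Z_{n+1}}{(n+1)Z_n},$$
and (18) finishes the proof. ∎

### B.5 Proof of Lemma 2

By (11), each of $D_\Xi$, $D_\Xi\hat f_\Xi$ and $D_\Xi\mathcal E_\Xi$ is affine in every single weight. Under $\mathbb E_0$ the weights are independent with mean one. Averaging over them therefore gives $D_X$, $D_X\hat f_X$ and $D_X\mathcal E_X$. This proves the normalization and (i). With Lemma 1(i)–(ii), it also proves (14).

Part (ii) holds because $D_\Xi$ does not depend on the locations of weight zero.

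The same averaging and (13) show that, for $i\ne i'$,
$$\mathbb P(a_i=0\mid X)=\tfrac12Q_{ii},\qquad\mathbb P(a_i=a_{i'}=0\mid X)=\tfrac14(Q_{ii}Q_{i'i'}-Q_{ii'}^2).$$
The indicators thus have nonpositive conditional covariances, and $\bar N=\frac12\operatorname{tr}Q$. Lemma 1(i) now gives (iii). ∎

### B.6 Proof of Lemma 3

Let $h=n^{-1/d}$. Fix a large integer $k_0$, depending only on $\Omega$ and $C_W$. For levels $q\ge0$, define
$$k_{q+1}=k_q^2,\qquad r_q=k_q^8h,\qquad\text{so that}\quad r_{q+1}=k_q^8r_q.$$
Let $\mathcal U_q$ consist of the half-open grid cubes of side $k_q^2h$ that lie in $\Omega$. A cube is *empty* if it contains no point of $\Xi$ with weight 2. Write $\mathbb B(x,r)$ for the closed Euclidean ball.

**Lemma 4** *Let $x\in\Omega$ and $q_0\ge0$. Suppose that, for every $q\ge q_0$, no empty cube of $\mathcal U_q$ lies in $\mathbb B(x,r_q)$. Then $v_\Xi(x)\le49C_W\exp(\sqrt{k_{q_0}})$.*

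**Proof of Lemma 4.** The value $v_\Xi(x)$ is the supremum of $g(x)^2$ over $g\in\mathcal G_m$ with $\|g\|_*^2+\sum_ia_ig(x_i)^2\le1$. Fix such a $g=\sum_j\theta_j\phi_j$, and let $g_q$ be its part with $|j|\le1/r_{q+1}$. By Cauchy–Schwarz and (4) at $R=k_q^{16}$,
$$\|g-g_q\|_\infty\le\sum_{|j|>1/r_{q+1}}|\theta_j|\le G_q:=\sqrt{C_W}\exp(\sqrt{k_q}/2).\tag{19}$$

The cone property supplies constants $r_\Omega,c_\Omega>0$ and a closed convex cone in $\Omega$ with vertex $x$ and radius $r_\Omega$. For $r_q\le r_\Omega$, its truncation $\mathcal C_q$ at radius $r_q$ contains a ball of radius $c_\Omega r_q$. Take $k_0^8\ge1/r_\Omega$. Then $g_q=0$ whenever $r_q>r_\Omega$. In particular, (19) proves the lemma if $r_{q_0}>r_\Omega$.

*Norming.* Wilhelmsen (1974) proved that, on a convex body of minimal width $\omega$, a polynomial $\pi$ of degree at most $k$ satisfies $\sup\|\nabla\pi\|_2\le4k^2\omega^{-1}\sup|\pi|$. With $c_M=2/c_\Omega$ and $\|\cdot\|_{\mathcal C_q}$ the supremum norm, this gives
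$$\|\nabla\pi\|_{\mathcal C_q}\le c_Mk_q^2r_q^{-1}\|\pi\|_{\mathcal C_q}\qquad(\deg\pi\le k_q).\tag{20}$$
Shrink $\mathcal C_q$ by the factor $1/(4c_Mk_q^2)$ towards a maximizer of $|\pi|$. Since $\operatorname{diam}\mathcal C_q\le2r_q$, we have $|\pi|\ge\frac12\|\pi\|_{\mathcal C_q}$ on the shrunken set. That set contains a ball of radius $c_\Omega k_q^6h/(4c_M)$, which exceeds $\sqrt d\,k_q^2h$ for large $k_0$. It therefore contains a cube of $\mathcal U_q$, and this cube is nonempty when $q\ge q_0$. For such $q$,
$$\|\pi\|_{\mathcal C_q}\le2\max\{|\pi(x_i)|:x_i\in\mathcal C_q,\ a_i=2\}.\tag{21}$$

*Induction over levels.* Let $T_q$ take the Taylor polynomial at $x$ of degree less than $k_q$, and put $\pi_q=T_qg_q$. We show by downward induction that, for $q\ge q_0$ with $r_q\le r_\Omega$,
$$\|g_q-\pi_q\|_{\mathcal C_q}\le2^{-q},\qquad\|\pi_q\|_{\mathcal C_q}\le6G_q.\tag{22}$$
Because $T_qT_{q+1}=T_q$,
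$$g_q-\pi_q=(g_{q+1}-\pi_{q+1})+(1-T_q)\pi_{q+1}+(1-T_q)(g_q-g_{q+1}).$$
If $r_{q+1}>r_\Omega$, the first two terms vanish. Otherwise the first is at most $2^{-q-1}$ on $\mathcal C_q$. Applying (20) at level $q+1$ to successive directional derivatives bounds the second by
$$6G_{q+1}\big(c_Mk_{q+1}^2r_q/r_{q+1}\big)^{k_q}=6G_{q+1}\big(c_Mk_q^{-4}\big)^{k_q}.$$
The function $g_q-g_{q+1}$ is a sum of plane waves with frequencies of length at most $2\sqrt d/r_{q+1}$. By (19), their coefficients have total modulus at most $G_{q+1}$. So the third term is at most $G_{q+1}(2\sqrt d\,k_q^{-8})^{k_q}$ on $\mathcal C_q$.

Now $G_{q+1}=\sqrt{C_W}\,e^{k_q/2}$. For large $k_0$, the last two bounds sum to at most $2^{-k_q}\le2^{-q-1}$. This proves the first part of (22). At points of weight 2 we have $|g|\le1$, so (19) and (21) give $\|\pi_q\|_{\mathcal C_q}\le2(2+G_q)\le6G_q$.

Finally, $g_{q_0}(x)=\pi_{q_0}(x)$, and hence $|g(x)|\le7G_{q_0}$. ∎

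We now prove Lemma 3. Call $x\in\Omega$ *exposed at level $q$* if some empty $U\in\mathcal U_q$ lies in $\mathbb B(x,2r_q)$. This can happen at only finitely many levels, since $\Omega$ is bounded.

If $x$ is never exposed, Lemma 4 gives $v_\Xi(x)\le V_*:=49C_W\exp(\sqrt{k_0})$. Otherwise, let $q$ be its largest exposed level and $U$ a corresponding empty cube. For $z\in U\cup\{x\}$ and $q'>q$, we have $\mathbb B(z,r_{q'})\subset\mathbb B(x,2r_{q'})$. Lemma 4 with $q_0=q+1$ then gives
$$v_\Xi\le V_q:=49C_We^{k_q}\quad\text{on }U\cup\{x\}.$$

For $U\in\mathcal U_q$, put $U^+=\{x\in\Omega:U\subset\mathbb B(x,2r_q)\}$. We have shown that
$$Z_n\,\mathbb E\|e_\Xi\|_\rho^2\le S_*+\sum_q\sum_{U\in\mathcal U_q}S_U,\tag{23}$$
where
$$S_*=\mathbb E_0\Big[D_\Xi\int\mathbf 1\{v_\Xi\le V_*\}\,e_\Xi^2\,\mathrm d\rho\Big],$$
$$S_U=\mathbb E_0\Big[D_\Xi\,\mathbf 1\{U\text{ empty}\}\int_{U^+}\mathbf 1\big\{v_\Xi\le V_q\text{ on }U\cup\{x\}\big\}\,e_\Xi(x)^2\,\rho(\mathrm dx)\Big].$$

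**Points that are never exposed.** Write $\Xi+x$ for $\Xi$ with $(x,2)$ appended. By (12), $|e_\Xi(x)|\le3V_*|e_{\Xi+x}(x)|$ wherever $v_\Xi(x)\le V_*$. Since $D_\Xi\le D_{\Xi+x}$, exchangeability and (14) give
$$S_*\le9V_*^2\,\mathbb E_0\big[D_{\Xi_{n+1}}a_{n+1}e_{\Xi_{n+1}}(x_{n+1})^2\big]\le\frac{9V_*^2}{n+1}\mathbb E_0[D_{\Xi_{n+1}}\mathcal E_{\Xi_{n+1}}]\le CZ_n\mathcal A_n(f).$$

**Filling an empty cube.** Fix $U\in\mathcal U_q$, and write $k=k_q$ and $V=V_q$. Append points $z_1,\dots,z_k\in U$ with weight 2, and call the new list $\Xi'$. Subtracting the normal equations of the two lists gives
$$e_\Xi(x)=e_{\Xi'}(x)+2\sum_{i=1}^kv_\Xi(x,z_i)\,e_{\Xi'}(z_i).$$
On the event in $S_U$, we have $|v_\Xi(x,z_i)|\le V$ and $v_{\Xi'}(x)\le V$. By (12),
$$D_\Xi\,e_\Xi(x)^2\le18V^2D_{\Xi'+x}\,e_{\Xi'+x}(x)^2+8kV^2D_{\Xi'}\sum_{i=1}^ke_{\Xi'}(z_i)^2.$$

Integrate this over $(z_1,\dots,z_k)\in U^k$ with respect to $\rho^{\otimes k}$. Let $E$ be the event that, among the first $n+k$ weighted points, those in $U\times\{2\}$ are exactly the last $k$. Set $n_1=n+k$ and $n_2=n+k+1$. Each appended point has weight 2 with probability $1/2$, so
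$$\rho(U)^kS_U\le2^kV^2\,\mathbb E_0\big[\mathbf 1_E\big(18\,\Theta_U+4k\,\rho(U^+)\,\Theta_U'\big)\big],$$
where
$$\Theta_U=D_{\Xi_{n_2}}\mathbf 1\{x_{n_2}\in U^+\}\,a_{n_2}\,e_{\Xi_{n_2}}(x_{n_2})^2,\qquad\Theta_U'=D_{\Xi_{n_1}}\sum_{i\le n_1:\,x_i\in U}a_i\,e_{\Xi_{n_1}}(x_i)^2.$$

Both variables are nonnegative and symmetric in the first $n+k$ weighted points. Permuting those points produces $\binom{n+k}k\ge(n/k)^k$ disjoint copies of $E$. We may therefore replace $\mathbf 1_E$ by $(k/n)^k$. Since $n\rho(U)\ge c_\rho k^2$,
$$S_U\le\Big(\frac2{c_\rho k}\Big)^kV^2\,\mathbb E_0\big[18\,\Theta_U+4k\,\rho(U^+)\,\Theta_U'\big].$$

**Summation.** Each point belongs to at most $(4k^6)^d$ of the sets $U^+$, and $\rho(U^+)\le(4k^8)^d/(c_\rho n)$. Exchangeability and the disjointness of the cubes give
$$\sum_U\mathbb E_0\Theta_U\le\frac{(4k^6)^d}{n_2}\,\mathbb E_0[D_{\Xi_{n_2}}\mathcal E_{\Xi_{n_2}}],\qquad\sum_U\mathbb E_0\Theta_U'\le\mathbb E_0[D_{\Xi_{n_1}}\mathcal E_{\Xi_{n_1}}].$$
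Apply (14) and $n_1/n\le1+k$. The factors $V^2$, $\kappa^{k+1}$ and the fixed powers of $k$ are all bounded by $C^k$. Hence
$$\sum_{U\in\mathcal U_q}S_U\le(C/k_q)^{k_q}Z_n\,\mathcal A_n(f).$$
The $k_q$ are distinct integers and $\sum_{k\ge1}(C/k)^k<\infty$. Substitution in (23) proves Lemma 3. ∎

## C PROOF OF COROLLARY 1

### C.1 The three parameter rules

Under (P1), $\delta\asymp n^{-1/d}$. Theorem 1 gives (4), and (16) gives (7) with $t=\tau$.

Under (P2), the sum in (4) is empty unless $R>(\log n)^{64}$. In that case $\lambda^{-1}\le\exp(R^{1/32})$, and $\sum_jW_j\lesssim1$. For $|j|\le n^{1/d}$ and every fixed $t$, we have $\lambda/(nW_j)\lesssim\lambda n^{2\tau/d}\lesssim n^{-2t/d}$, which implies (7).

Under (P3), the left side of (4) is at most $(m/n)\exp(\log^2R)\lesssim\exp(R^{1/32})$. With $y=n^{1/d}/|j|$, we have $\lambda/(nW_j)=\exp(-\log^2y)\le e^{t^2}y^{-2t}$.

### C.2 The rates

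Put $T=\bar m^{1/d}$ and truncate (17) to $|j|\le T$. Order $t$ implies order $s$ for $s\le t$, so
$$\mathcal A_n(f)\lesssim(T^{-2s}+n^{-2s/d})\|f\|_{H^s}^2\lesssim\bar m^{-2s/d}\|f\|_{H^s}^2.$$
Theorem 1 now gives the first claim.

**(a)** The choice $u=0$ gives $\Gamma_n\le\|w\|_\rho^2$. Any fixed finite sine sum $u$ eventually belongs to $\mathcal G_m$, and (7) gives $(\|u\|_*^2+\|u\|_\infty^2)/n\to0$. Such sums are dense in $L^2(\rho)$, so $\Gamma_n\to0$.

**(b)** Let $u$ be the expansion (17) of $w$, truncated to $|j|\le T$. Then
$$\|w-u\|_\rho^2\lesssim T^{-2r},\qquad\frac{\|u\|_*^2}n\lesssim n^{-2\min\{r,t\}/d},\qquad\|u\|_\infty^2\lesssim\sum_{|j|\le T}|j|^{-2r}\lesssim1+T^{d-2r}.$$
The claim follows from $t>d/2$ and $T^d\le n$.

**(c)** The function $\phi_{(1,\dots,1)}=L^{-d/2}\prod_r\cos(\pi x_r/2L)$ is bounded above and away from zero on $\Omega$. So $\rho$ satisfies the bounds in Assumption 3, and $w$ is a fixed multiple of this feature. Taking $u=w$ and using (7) gives $\Gamma_n\lesssim n^{-2t/d}+n^{-1}\lesssim n^{-1}$. ∎

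## D PROOF OF THEOREM 2

Let $\operatorname{err}(g)=I(g)-\sum_i\beta_ig(x_i)$. For $s>d/2$, the series (17) converges uniformly. Cauchy–Schwarz therefore gives
$$\mathcal R_n\le C\sum_{j\in\mathbb N^d}|j|^{-2s}\operatorname{err}(\phi_j)^2+\sigma_\epsilon^2\|\beta\|_2^2.$$
By Theorem 1 without noise, $\mathbb E\operatorname{err}(\phi_j)^2\lesssim\mathcal A_n(\phi_j)/n$.

Put $T=\bar m^{1/d}$. For $|j|\le T$, the choice $g=\phi_j$ and (7) give $\mathcal A_n(\phi_j)\lesssim(|j|/T)^{2t}$. For $|j|>T$, the choice $g=0$ gives $\mathcal A_n(\phi_j)\le1$. Since $d/2<s<t+d/2$,
$$T^{-2t}\sum_{|j|\le T}|j|^{2t-2s}+\sum_{|j|>T}|j|^{-2s}\lesssim T^{d-2s}=\bar m^{1-2s/d}.$$
Lemma 1(iii) bounds the noise term. ∎

## E PROOF OF PROPOSITION 2

Divide a fixed cube inside $\Omega$ into $N$ congruent subcubes. Place in them rescaled copies $\psi_1,\dots,\psi_N$ of one nonzero smooth bump with compact support and values in $[0,1]$. Then $I(\psi_i)\ge I(\psi_i^2)\gtrsim1/N$. For $c\in[-1,1]^N$, the function $f_c=\sum_ic_i\psi_i$ satisfies
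$$\|f_c\|_\infty\le1,\qquad\|f_c\|_{H^s(\Omega)}\lesssim N^{s/d}.\tag{24}$$
The norm bound follows by scaling for integer $s$ and by interpolation otherwise.

**Arbitrary methods.** This is Bakhvalov's argument. Take $2n\le N\lesssim n$ and independent uniform signs $c_i$. After $n$ evaluations, at least $n$ subcubes are unvisited, and their signs remain conditionally independent and uniform. So the conditional variance of $I(f_c)$ is $\gtrsim1/n$. Rescaling by (24) gives the lower bound $n^{-1-2s/d}$.

Constant integrands reduce the problem to estimating a bounded normal mean from $n$ observations. Its minimax risk is $\gtrsim\min\{1,\sigma_\epsilon^2/n\}=\sigma_\epsilon^2/n$.

**Dependence on $m$.** Noise only increases the risk of (1), so assume there is none. The constant function and all products $\phi_j\phi_{j'}$ lie in a cosine space of dimension $(2b+1)^d\le3^dm$. Require $I(f_c)=0$, and require $f_c$ to be orthogonal in $L^2(\rho)$ to this space and to $\mathcal G_m$. These are at most $N_0=(3^d+2)m$ linear constraints. Take $2N_0\le N\lesssim m$.

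As in Lemma 7 of Anonymous (2027), choose an extreme point $c$ of the feasible subset of $[-1,1]^N$. At most $N_0$ of its coordinates lie in $(-1,1)$, since otherwise $c$ could be perturbed in two opposite feasible directions. Thus $f=f_c$ satisfies $I(f^2)\gtrsim1$.

By (11) and (12),
$$D_X=D_{-i}+\varphi_i^\top\operatorname{adj}(A_{-i})\varphi_i,\qquad D_X\beta_i=\bar\mu^\top\operatorname{adj}(A_{-i})\varphi_i.$$
As functions of $x_i$, both are orthogonal to $f$ in $L^2(\rho)$. For $i\ne i'$, integration over $x_i$ therefore gives
$$\mathbb E[f(x_i)f(x_{i'})]=\mathbb E[\beta_if(x_i)f(x_{i'})]=0.$$
Put $S=\sum_if(x_i)$. Then $\mathbb ES^2\le n$ and $\mathbb E[\widehat I_m(f)S]=\mathbb E\widehat I_m(f^2)$. Since $\mathcal A_n(f^2)\le1$, Theorem 1 gives
$$\mathbb E\widehat I_m(f^2)\ge I(f^2)-C\,\Gamma_n^{1/2}\gtrsim1$$
for large $n$. Cauchy–Schwarz and $I(f)=0$ now imply $\mathbb E(\widehat I_m(f)-I(f))^2\gtrsim1/n$. Rescaling by (24) yields $\mathcal R_n^{\rm ran}\gtrsim n^{-1}m^{-2s/d}$.

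Together with the bounds for arbitrary methods, this matches (8). ∎
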